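# The Out-of-Sample Price of Tolerance in Robust Satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Satisficing (RS) model accepts a training loss $1+\epsilon$ times that of empirical risk minimization (ERM) and spends the slack on robustness. Existing guarantees do not say what this concession costs relative to ERM on new data. We determine the cost for linear regression. For Gaussian data and root mean square loss, we find the exact worst-case distribution of the true loss of the RS optimizer. It is an explicit function of independent normal and chi variables, and it is the same for every covariance matrix and every transport norm. As a consequence, the expected true loss of RS is at most $1+\epsilon$ times that of ERM, with no remainder term, whenever the sample size exceeds the dimension. For the mean square error, the worst-case ratio equals $(1+\epsilon)^2$. The proof compares convex and linear objectives on a randomly rotated convex set. This comparison also gives tail bounds for general convex Lipschitz losses, and shows that $1+\epsilon$ is the asymptotically sharp factor for the absolute loss in proportional dimension.

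## 1. Introduction

Robust methods give up some performance on the training sample in return for protection against a change of environment. In Distributionally Robust Optimization (DRO), this exchange is governed by the radius of an ambiguity set, which is hard to express in units of loss. The Robust Satisficing (RS) model of Long et al. (2023) starts from an acceptable loss $\tau$ instead. If $L(x,P)$ is the loss of decision $x$ under distribution $P$, the model is

$$
\begin{aligned}
k_\tau=\min_{x,\;k\ge0}\quad & k\\
\text{s.t.}\quad & L(x,P)-\tau\le k\,d_W(P,\hat P_N)\quad\text{for all }P,
\end{aligned}
\tag{1}
$$

where $\hat P_N$ is the empirical distribution and $d_W$ is a Wasserstein distance. The value $k_\tau$ is called the fragility.

Li et al. (2024) began the statistical study of (1), taking $\tau$ to be $1+\epsilon$ times the smallest empirical loss. They bound the generalization error by $\epsilon J^*$, where $J^*$ is the optimal loss, plus a remainder that suffers from the curse of dimensionality. Li et al. (2026) obtain a remainder of order $N^{-1/2}$, involving an entropy integral, for bounded losses and an additive tolerance. Wang et al. (2025) show that RS and DRO generate the same family of solutions in convex problems.

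These results do not compare the true loss of RS with the true loss of ERM. That comparison matters most in small samples, where the experiments of Li et al. (2024) favor RS. In that regime the remainders are large, and decisions with similar training losses can have very different true losses. This raises the following question:

*If RS may lose a fraction $\epsilon$ to ERM on the training sample, how much can it lose to ERM out of sample?*

### 1.1 Contributions

We answer this question for linear regression with $m$ features and $N>m$ observations.

1) For Gaussian data and root mean square loss, we determine the worst-case tail probability of the true loss of RS exactly, at every threshold (Theorem 1). This gives confidence intervals with no unknown constants.

2) In the same model, the tolerance rate keeps its meaning out of sample: the expected true loss of RS is at most $1+\epsilon$ times that of ERM. The corresponding inequality holds for all moments of order at most two. It is an equality at order two and fails above it (Theorem 2).

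3) For elliptical features, general noise and general convex Lipschitz losses, we determine the worst-case tail within a factor $m-1$, and exactly when $m\le3$ (Theorem 3). For the absolute loss used by Li et al. (2024), this yields the sharp factor $1+\epsilon$ for Gaussian data in proportional dimension (Theorem 4).

4) The guarantees for root mean square loss carry over to all Wasserstein shifts simultaneously (Corollary 2). DRO with a fixed positive radius has no analogous guarantee.

## 2. Set up

We observe $N$ independent copies of $(u,y)\sim P^*$, where $u\in\mathbb R^m$, $y\in\mathbb R$ and $N>m\ge2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for an arbitrary norm on $\mathbb R^m$ with dual $\|\cdot\|_*$.

Let $\ell:\mathbb R\to[0,\infty)$ be convex and coercive, with smallest Lipschitz constant equal to $1$. For $p\ge1$, define

$$
L(x,P)=\big(\mathbb E_P[\ell(y-u\cdot x)^p]\big)^{1/p},\qquad L(x)=L(x,P^*),\qquad J^*=\min_xL(x).
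$$

The distance $d_W$ is the type-$p$ Wasserstein distance whose ground cost is $\|u-u'\|_*$ if $y=y'$ and $+\infty$ otherwise. Only distributions at finite distance impose a constraint in (1).

Two cases with $\ell(t)=|t|$ receive special attention: the **root mean square loss** ($p=2$) and the **absolute loss** ($p=1$).

### 2.1 Reference Value

For a tolerance rate $\epsilon\ge0$, the reference value is

$$
\tau_\epsilon=(1+\epsilon)\min_xL(x,\hat P_N).
$$

For the two special losses, the restriction $N>m$ costs nothing. If $N\le m$, generic data can be interpolated, so $\tau_\epsilon=0$ and the tolerance has no effect.

### 2.2 Reformulation

The following observation is standard. For any distribution $Q$ with $L(x,Q)<\infty$ and any $k\geq 0$,

$$
L(x,P)\le t+k\,d_W(P,Q)\ \text{ for all }P
\quad\Longleftrightarrow\quad
L(x,Q)\le t\ \text{ and }\ \|x\|\le k. \tag{2}
$$

The right side implies the left by Minkowski's inequality. For the converse, first take $P=Q$. Then translate $u$ by $s\bar u$, where $\|\bar u\|_*=1$ and $\bar u\cdot x=\|x\|$, and send $s$ to whichever of $\pm\infty$ gives $\ell$ asymptotic slope of size $1$.

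Hence the RS optimizer and its fragility are

$$
\hat x_N\in\arg\min\{\|x\|:L(x,\hat P_N)\le\tau_\epsilon\},\qquad k_{\tau_\epsilon}=\|\hat x_N\|. \tag{3}
$$

Ties are broken by the smallest Euclidean norm. We write $\hat x^{\rm ERM}$ for the solution at $\epsilon=0$. Problem (3) is the discrepancy principle of Morozov (1966) with a data-dependent level.

## 3. Statistical Properties

We use two assumptions, the second being a special case of the first.

**Assumption 1 (Elliptical features).** We have $u=\Sigma^{1/2}g$ and $y=u\cdot x^*+\sigma e$, where $\Sigma\succ0$ and $\sigma>0$. The vector $g$ has a rotation-invariant density, $e$ is independent of $g$, and both have finite $p$-th moments.

**Assumption 2 (Gaussian data).** Assumption 1 holds with $g\sim\mathcal N(0,I_m)$ and $e\sim\mathcal N(0,1)$.

Neither assumption restricts $x^*$, the conditioning of $\Sigma$, or the norm.

Put $w=\Sigma^{1/2}(x-x^*)/\sigma$. The vector of training residuals is $\sigma(\mathbf e-Gw)$, where $G$ has rows $g_i$ and $\mathbf e$ has entries $e_i$. In these coordinates, the RS optimizer $\hat w$ minimizes the convex function

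$$
\phi(w)=\|x^*+\sigma\Sigma^{-1/2}w\| \tag{4}
$$

over the feasible set $D$ of (3), which is almost surely compact and convex. The set $D$ does not depend on $x^*$, $\Sigma$ or the norm. For an orthogonal matrix $O$, replacing $G$ by $GO^\top$ preserves the law of the data and the value $\tau_\epsilon$, and it replaces $D$ by $OD$.

The true loss is convex and radial in $w$. It therefore equals $\Lambda(|w|)$ for a continuous nondecreasing function $\Lambda$. Under Assumption 2 with $\ell(t)=|t|$, we have $\Lambda(R)=J^*\sqrt{1+R^2}$.

Finally, let $w^{\rm lin}$ maximize the first coordinate $w_1$ over $D$. It is almost surely unique, by rotation invariance and the almost everywhere differentiability of support functions.

### 3.1 Worst-Case Distribution and Confidence Intervals

Let $\nu=N-m$ and $\eta=(1+\epsilon)^2-1$. Define $Z_\epsilon\ge1$ by

$$
Z_\epsilon^2=\left(1+\frac{(\zeta+\sqrt\eta\,\chi_\nu)^2}{\chi^2_{\nu+1}}\right)\left(1+\frac{\chi^2_{m-1}}{\chi^2_{\nu+2}}\right), \tag{5}
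$$

where $\zeta$ is standard normal, $\chi_j$ is a chi variable with $j$ degrees of freedom, and all five variables are independent.

**Theorem 1 (Exact worst-case distribution).** *Suppose Assumption 2 holds and the loss is the root mean square loss, so that $J^*=\sigma$. For every norm, every $\Sigma$, every $\epsilon\ge0$ and every $t$,*

$$
\sup_{x^*\in\mathbb R^m}\mathbb P\{L(\hat x_N)>tJ^*\}=\mathbb P\{Z_\epsilon>t\}.
$$

*The supremum is approached for all $t$ at once as $x^*\to\infty$ along any ray on which the norm is differentiable.*

Along such a ray, the objective (4) becomes linear. The theorem thus says that a linear objective is least favorable in the stochastic order. The comparison is distributional: on a given sample, $\hat w$ can be much farther from the origin than $w^{\rm lin}$.

The proof has three steps. First, an integral formula expresses the tail of $|\hat w|$ through the curvatures of $D$ and of the level sets of $\phi$. Second, a supporting hyperplane argument settles the comparison when $D$ is a ball. Third, although the actual $D$ is an ellipsoid that may be very eccentric, its conditional expected curvatures are exactly those of a ball.

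The minimal residual sum of squares has law $\sigma^2\chi_\nu^2$, so a union bound gives the following.

**Corollary 1 (Confidence intervals).** *In the setting of Theorem 1, let $c_-$ and $c_+$ be the $\beta/3$ and $1-\beta/3$ quantiles of $\chi_\nu/\sqrt N$. Let $z$ be the $1-\beta/3$ quantile of $Z_\epsilon$. With probability at least $1-\beta$,*

$$
\frac{\tau_\epsilon}{(1+\epsilon)c_+}\le J^*\le L(\hat x_N)\le\frac{z\,\tau_\epsilon}{(1+\epsilon)c_-}.
$$

This interval has the two-sided form of the one in Li et al. (2024), and its constants depend only on $N,m,\epsilon$ and $\beta$.

The idea that a high signal-to-noise ratio is least favorable has appeared before. Donoho et al. (2011) establish it asymptotically for the Lasso, and Oymak and Hassibi (2016) for the mean square error of proximal denoising. Oymak et al. (2013) prove it, up to concentration errors, for Gaussian least squares constrained by the true value of the regularizer. Theorem 1 concerns a data-dependent residual constraint, and it identifies the whole worst-case distribution at finite $N$.

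### 3.2 Finite-Sample Generalization Error

**Theorem 2 (The price of tolerance).** *In the setting of Theorem 1, let $0<q<N-m+1$. If $q\le2$, then*

$$
\sup_{x^*}\mathbb E\big[L(\hat x_N)^q\big]\le(1+\epsilon)^q\,\mathbb E\big[L(\hat x^{\rm ERM})^q\big]. \tag{6}
$$

*For $q=2$ equality holds:*

$$
\sup_{x^*}\mathbb E\big[L(\hat x_N)^2\big]=(1+\epsilon)^2\,\sigma^2\,\frac{N-1}{N-m-1}. \tag{7}
$$

*If $q>2$ and $\epsilon>0$, inequality (6) is strictly reversed.*

The right side of (6) does not depend on $x^*$, and the condition $q<N-m+1$ ensures that it is finite.

Write $R(P^*,x)=L(x)-J^*$ for the generalization error. For $N\ge m+2$, the case $q=1$ and Jensen's inequality give

$$
\mathbb E\,R(P^*,\hat x_N)\le\epsilon J^*+(1+\epsilon)\,\mathbb E\,R(P^*,\hat x^{\rm ERM})
\le\epsilon J^*+\frac{(1+\epsilon)\,m}{2(N-m-1)}\,J^*.
$$

The first term is the one found by Li et al. (2024). In this model, their remainder can be replaced by $1+\epsilon$ times the actual error of ERM.

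**Remark 1.** Feasibility alone does not imply Theorem 2. Let $w_0$ be the ERM solution in whitened coordinates and let $Q_0=|\mathbf e-Gw_0|^2$. The point $w'=(1+\sqrt{\eta Q_0}/|Gw_0|)\,w_0$ lies in $D$. The variables $|Gw_0|\sim\chi_m$, $\sqrt{Q_0}\sim\chi_\nu$ and $w_0/|Gw_0|$ are independent. For $\nu\ge2$, the last has expected squared length $1/(\nu-1)$. Hence

$$
\mathbb E|w'|^2-\mathbb E|w_0|^2=\frac{2\sqrt\eta\;\mathbb E\chi_m\,\mathbb E\chi_\nu+\eta\nu}{\nu-1},
$$

which is of order $\sqrt\epsilon$ as $\epsilon\to0$. No bound that is uniform over all $(1+\epsilon)$-approximate empirical minimizers can therefore give (7).

The closest earlier result in this direction is due to Bellec (2020). For least squares with a fixed convex penalty and $m/N$ bounded away from $1$, he approximates the test mean square error by the training error divided by $(1-\mathrm{df}/N)^2$, with an error of order $N^{-1/2}$. Since the degrees of freedom satisfy $\mathrm{df}\le m$, this suggests (7) asymptotically. Theorem 2 has no error term and remains valid next to the interpolation threshold.

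### 3.3 General Lipschitz Losses

Let $C_m=1$ for $m\le3$ and $C_m=m-1$ otherwise.

**Theorem 3 (General losses and noise).** *Suppose Assumption 1 holds, and let $\ell$, $p$, $\Sigma$ and the norm be arbitrary. Let the threshold $t$ be a constant or any measurable function of $\tau_\epsilon$. Then*

$$
\mathbb P\{\Lambda(|w^{\rm lin}|)>t\}\le\sup_{x^*}\mathbb P\{L(\hat x_N)>t\}\le C_m\,\mathbb P\{\Lambda(|w^{\rm lin}|)>t\}.
$$

The factor $C_m$ multiplies a probability, so it is harmless when the linear problem has exponentially small tails. This is the case for the absolute loss with the type-1 Wasserstein distance.

**Theorem 4 (Absolute loss).** *Suppose Assumption 2 holds and the loss is the absolute loss. Fix $\gamma_0<1$ and $\epsilon,\delta>0$. There are $c>0$ and $N_0$, depending only on these three numbers, such that for $N\ge N_0$, $m\le\gamma_0N$, and every norm, $\Sigma$ and $\sigma$,*

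$$
\begin{aligned}
\sup_{x^*}\mathbb P\{L(\hat x_N)>(1+\epsilon+\delta)L(\hat x^{\rm ERM})\}&\le e^{-cN},\\
\sup_{x^*}\mathbb P\{L(\hat x_N)>(1+\epsilon-\delta)L(\hat x^{\rm ERM})\}&\ge1-e^{-cN}.
\end{aligned}
$$

## 4. Guarantees under Distribution Shift

The constraint in (1) controls the loss in terms of the distance from $\hat P_N$. Theorem 1 determines how reliably the same fragility controls it in terms of the distance from $P^*$. Let

$$
L_r(x)=\sup\{L(x,\tilde P):d_W(\tilde P,P^*)\le r\}.
$$

**Corollary 2 (Distribution shift).** *In the setting of Theorem 1,*

$$
\inf_{x^*}\mathbb P\Big\{L(\hat x_N,\tilde P)\le tJ^*+k_{\tau_\epsilon}d_W(\tilde P,P^*)\ \text{ for all }\tilde P\Big\}=\mathbb P\{Z_\epsilon\le t\}.
$$

*Moreover, for every $x^*$ and every $r\ge0$,*

$$
\mathbb E\,L_r(\hat x_N)-\mathbb E\,L_r(\hat x^{\rm ERM})\le\epsilon\,\mathbb E\,L(\hat x^{\rm ERM})-r\,\mathbb E[k_{\tau_0}-k_{\tau_\epsilon}].
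$$

We always have $k_{\tau_\epsilon}\le k_{\tau_0}$. The cost of RS is thus at most a fraction $\epsilon$ of the unshifted loss of ERM, while its benefit grows linearly in the size of the shift.

DRO has no such bound on its cost. In this model, DRO with radius $r>0$ minimizes $L(x,\hat P_N)+r\|x\|$ (Blanchet et al., 2019). It returns $0$ whenever $N^{-1}\sum_i(u_i\cdot x)^2<r^2\|x\|^2$ for all $x\ne0$. This event may be rare, but its probability is positive and does not depend on $x^*$. The supremum over $x^*$ of the expected true loss of DRO is therefore infinite.

This gives one precise sense in which $\epsilon$ is a safer hyperparameter than $r$, in line with the experiments of Li et al. (2024). It does not say that a well-tuned RS model beats a well-tuned DRO model.

## 5. Conclusions

In Gaussian regression with root mean square loss, the tolerance rate of RS bounds its expected out-of-sample cost relative to ERM, for every signal, covariance and transport norm. The reason is that a linear objective is least favorable, which also yields the exact worst-case distribution.

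Some questions remain open. We do not know whether Theorem 3 holds with $C_m=1$ for $m\ge4$. For the absolute loss, we obtain the factor $1+\epsilon$ only asymptotically. Our arguments also use rotation invariance, so they do not cover features with nonzero mean, such as those simulated by Li et al. (2024).

## Appendix A. Key Propositions

Let $S$ and $B$ be the unit sphere and the closed unit ball of $\mathbb R^m$, and let $n=m-2$. In the appendices, $y$ and $z$ denote points of $S$. Let $U$ be the uniform probability measure on $S$, and let $O$ be a Haar-distributed orthogonal matrix. For a symmetric $n\times n$ matrix $M$, let $\mathrm{tr}_j(M)$ be the sum of its principal $j\times j$ minors and $\overline{\mathrm{tr}}_j(M)$ their average. Both equal $1$ when $j=0$.

An objective $\phi$ is *regular* if it is smooth and either strictly convex or nonzero linear. A body $D=\{f\le0\}$ is *regular* if it is compact, $f$ is smooth, $\nabla^2f\succ0$ and $\min f<0$. It is *transversal* if $0$ is a regular value of $f|_S$. A regular objective has a unique minimizer $Y_\phi(D)$ on a regular body. The label "lin" refers to the objective $-w_1$.

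At points $y,z\in S$ where the respective gradients are not radial, write

$$
-\nabla\phi(y)=\lambda_\phi\,(a+by),\qquad\nabla f(z)=\lambda_f\,(v+\kappa z).
$$

Here $\lambda_\phi,\lambda_f>0$, the vectors $a\perp y$ and $v\perp z$ have unit length, and $b,\kappa\in\mathbb R$. Define positive semidefinite forms on the $n$-dimensional spaces $\{y,a\}^\perp$ and $\{z,v\}^\perp$ by

$$
A(y)=\lambda_\phi^{-1}\nabla^2\phi(y)\big|_{\{y,a\}^\perp},\qquad H(z)=\lambda_f^{-1}\nabla^2f(z)\big|_{\{z,v\}^\perp}.
$$

For $\kappa\in\mathbb R$ and $0\le j\le n$, put

$$
I_j^\phi(\kappa)=\int_{\{y\in S:\;b(y)>\kappa\}}\mathrm{tr}_j\big(A(y)+(b(y)-\kappa)I\big)\,dy.
$$

Points where $b$ is undefined are excluded from the domain of integration.

The first proposition uses the moving-frame method of integral geometry (Howard, 1993; Schneider and Weil, 2008). A related counting of critical points underlies the exact densities of Skovgaard (1990).

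**Proposition 1 (Contact formula).** *Let $\phi$ be regular, let $D$ be regular and transversal, and put $\Gamma=\partial D\cap S$. Let $\mathcal E_\phi(D)$ be the event that some $z\in\Gamma$ satisfies $a(Oz)=Ov(z)$ and $b(Oz)>\kappa(z)$. Then*

$$
\mathbb P\{|Y_\phi(OD)|>1\}=\mathbf 1\{D\cap B=\emptyset\}+\iota_\phi\,U(D\cap S)+\mathbb P(\mathcal E_\phi(D)), \tag{8}
$$

*where $\iota_\phi\in\{0,1\}$ and $\iota_{\rm lin}=1$. Moreover, for a constant $c_m>0$ depending only on $m$,*

$$
\mathbb P(\mathcal E_\phi(D))=c_m\int_\Gamma\sum_{j=0}^nI_j^\phi(\kappa(z))\;\overline{\mathrm{tr}}_{n-j}(H(z))\,dz. \tag{9}
$$

*For $m=2$, the measure $dz$ is counting measure.*

*Proof.* We may assume $D\cap B\ne\emptyset$. Let $y$ be the unique minimizer of $\phi$ on $OD\cap B$. The gradients of the active constraints are linearly independent, so there are unique multipliers $\alpha,\mu\ge0$, vanishing for inactive constraints, with

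$$
-\nabla\phi(y)=\alpha\,O\nabla f(O^\top y)+\mu y.
$$

By convexity, these conditions also characterize $y$. The point $y$ minimizes $\phi$ on all of $OD$ exactly when $\mu=0$. Thus $|Y_\phi(OD)|>1$ exactly when $\mu>0$.

The case $\mu>0$, $\alpha=0$ occurs exactly when the minimizer of $\phi$ on $B$ has nonzero gradient and belongs to $OD$. This gives the second term of (8). The case $\mu>0$, $\alpha>0$ is the event $\mathcal E_\phi(D)$, with $y=Oz$. This proves (8). It also shows that the point $z$ in the definition of $\mathcal E_\phi(D)$ is unique.

Consequently, $\mathcal E_\phi(D)$ is the injective image, under $(y,z,O)\mapsto O$, of the manifold

$$
\{(y,z,O):z\in\Gamma,\ b(y)>\kappa(z),\ Oz=y,\ Ov(z)=a(y)\}.
$$

We compute the Jacobian of this map. Locally choose orthonormal frames $E=(y,a,\dots)$ and $E'=(z,v,\dots)$. Then $O=E\tilde VE'^\top$, where $\tilde V=\mathrm{diag}(I_2,V)$ and $V$ is an orthogonal $n\times n$ matrix. Up to a constant, Haar measure is the exterior product of the entries below the diagonal of

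$$
\Omega=E^\top(dO\,O^\top)E=E^\top dE+d\tilde V\,\tilde V^\top-\tilde VE'^\top dE'\,\tilde V^\top.
$$

Let the subscript $T$ denote the last $n$ coordinates in the relevant frame. Differentiating the definitions of $a$ and $v$ gives

$$
da_T=-(A+bI)\,dy_T\pmod{a\cdot dy},\qquad dv_T=(H-\kappa I)\,dz_T.
$$

Also $v\cdot dz=0$ on $\Gamma$. The entries of $\Omega$ below the diagonal are therefore:

- $a\cdot dy$, in position $(2,1)$;
- $dy_T-V\,dz_T$, in the rest of the first column;
- $-(A+bI)\,dy_T-V(H-\kappa I)\,dz_T$ modulo $a\cdot dy$, in the second column;
- those of $dV\,V^\top$ modulo $dy$ and $dz$, in the remaining columns.

The Jacobian is thus $\det(M+VHV^\top)$, where $M=A+(b-\kappa)I\succ0$. Diagonalizing $M$ and expanding the determinant gives

$$
\mathbb E_V\det(M+VHV^\top)=\sum_{j=0}^n\mathrm{tr}_j(M)\,\overline{\mathrm{tr}}_{n-j}(H)
$$

for Haar-distributed $V$. The area formula now gives (9). ∎

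**Proposition 2 (Comparison with a linear objective).** *For regular $\phi$, every $\kappa\in\mathbb R$ and every $\theta>0$,*

$$
\sum_{j=0}^nI_j^\phi(\kappa)\,\theta^{n-j}\le\sum_{j=0}^nI_j^{\rm lin}(\kappa)\,\theta^{n-j}. \tag{10}
$$

*Moreover, $I_j^\phi(\kappa)\le C_mI_j^{\rm lin}(\kappa)$ for every $j$.*

*Proof.* We may assume that $W=\{y\in S:b(y)>\kappa\}$ is nonempty. Let $y_0$ minimize $\phi$ on $S$.

*Step 1: $W$ and $y_0$ lie in a common cap.* Take $y\in W$ and $y'\in S$ with $\phi(y')\le\phi(y)$. Convexity gives $(a+by)\cdot(y'-y)\ge0$, where $a$ and $b$ are evaluated at $y$. Since $y\cdot(y'-y)\le0$ and $b>\kappa$, it follows that

$$
(a(y)+\kappa y)\cdot y'\ge\kappa. \tag{11}
$$

Choose $y_i\in W$ with $\phi(y_i)\to\sup_W\phi$, using a constant sequence if the supremum is attained. Each $y'\in W\cup\{y_0\}$ satisfies (11) with $y=y_i$ for all large $i$. The vectors $a(y_i)+\kappa y_i$ all have length $\sqrt{1+\kappa^2}$. Passing to a limit point shows that $W\cup\{y_0\}$ lies in a closed cap $\mathcal C$ of angular radius $\operatorname{arccot}\kappa\in(0,\pi)$.

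*Step 2: testing against a ball.* Fix orthonormal vectors $z,v$. Let $D$ be the Euclidean ball with center $z-(v+\kappa z)/\theta$ whose boundary passes through $z$. By symmetry about its axis, $D$ is transversal, with $\kappa(\cdot)\equiv\kappa$ and $H\equiv\theta I$ on $\Gamma$. By (9), it suffices for (10) to prove $\mathbb P(\mathcal E_\phi(D))\le\mathbb P(\mathcal E_{\rm lin}(D))$.

Let $F$ be the cap $D\cap S$. On $\mathcal E_\phi(D)$, the unique minimizer of $\phi$ on $OD\cap B$ lies in $W$ and on the boundary of $OF$. Hence $OF$ meets $\mathcal C$, and $y_0$ is not in the interior of $OF$. Since $y_0\in\mathcal C$,

$$
\mathbb P(\mathcal E_\phi(D))\le\mathbb P\{OF\cap\mathcal C\ne\emptyset\}-U(F). \tag{12}
$$

The right side depends only on the radii of the two caps.

For the linear objective, $y_0$ is the first basis vector, $b(y)=\cot\angle(y,y_0)$, and $a(y)$ points along the sphere toward $y_0$. Take $\mathcal C$ centered at $y_0$. Suppose $OF$ meets the interior of $\mathcal C$ and misses $y_0$. Then the point $y\in OF$ nearest to $y_0$ has $b(y)>\kappa$, and $a(y)$ is the outer normal of $OF$ there. So $\mathcal E_{\rm lin}(D)$ occurs. Thus (12) is an equality for the linear objective, and (10) follows.

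*Step 3: individual coefficients.* If $n\le1$, let $\theta\to0$ and $\theta\to\infty$ in (10). For general $n$, polar coordinates give

$$
I_j^{\rm lin}(\kappa)=|S^n|\binom nj\int_0^\infty t^jh(t)\,dt,\qquad h(t)=\big(1+(\kappa+t)^2\big)^{-(n+2)/2}.
$$

This positive sequence is log-concave in $j$. This is a moment inequality of Borell type (Borell, 1973; Fradelizi et al., 2014), and we include the short proof.

For $\tilde h(t)=(c_0+c_1t)^{-(n+2)}$, the sequence

$$
\binom nj\int_0^\infty t^j\tilde h(t)\,dt=\frac{c_0^{\,j-n-1}c_1^{-j-1}}{n+1}
$$

is geometric. Given $1\le j\le n-1$, choose $c_0,c_1>0$ so that $h$ and $\tilde h$ have equal moments of orders $j-1$ and $j$. The set $\{t\geq 0:h\ge\tilde h\}$ is a nonempty interval with endpoints $t_1\le t_2$, because $\sqrt{1+(\kappa+t)^2}$ is convex.

If $t_2=\infty$, then $t^{j-1}(t-t_1)(h-\tilde h)$ is nonnegative and has integral zero. This forces $h=\tilde h$, which is impossible. So $t_2<\infty$, and

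$$
t^{j-1}(t-t_1)(t-t_2)(h-\tilde h)\le0.
$$

Integrating gives $\int t^{j+1}h\le\int t^{j+1}\tilde h$, which is log-concavity at $j$.

By log-concavity, for each $j$ there is a $\theta>0$ at which the $j$-th term is the largest on the right side of (10). Therefore $I_j^\phi\le(n+1)I_j^{\rm lin}$. ∎

**Proposition 3 (Least-squares ellipsoids are balls on average).** *Let $G\in\mathbb R^{N\times m}$ and $\mathbf e\in\mathbb R^N$ be independent and standard Gaussian, and let $R>0$. Put*

$$
Q(w)=|\mathbf e-RGw|^2,\qquad X(w)=\frac{Q(w)}{\min Q}-1.
$$

*Fix $z\in S$, and define $\kappa$ and $H$ at $z$ from $f=X$. There is a $\sigma$-field $\mathcal F$ with respect to which $X(z)$, $\kappa$ and the length $|\nabla_SX(z)|$ of the spherical gradient are measurable, and an $\mathcal F$-measurable $\theta>0$, such that*

$$
\mathbb E\big[\overline{\mathrm{tr}}_i(H)\mid\mathcal F\big]=\theta^i\qquad(0\le i\le n).
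$$

*Proof.* Write $X=X(z)$, $\mathbf r=\mathbf e-RGz$, $\rho=|\mathbf r|$ and $\omega=\sqrt{1+R^2}$. Gaussian conditioning gives

$$
G=-R\omega^{-2}\,\mathbf r z^\top+G^\circ K,\qquad K=I-(1-\omega^{-1})zz^\top,
$$

where $G^\circ$ is standard Gaussian and independent of $\mathbf r$.

Write $-G^{\circ\top}\mathbf r/\rho=\zeta z+\mu v$, where $\mu>0$ and $v\perp z$ is a unit vector. Let $\tilde G$ be the $(N-1)\times m$ matrix obtained by projecting the columns of $G^\circ$ onto $\mathbf r^\perp$. Then $\rho\sim\omega\chi_N$, $\zeta\sim\mathcal N(0,1)$, $\mu\sim\chi_{m-1}$, $v$ and the standard Gaussian matrix $\tilde G$ are independent.

The gradient of $Q$ at $z$ is $2R\rho\,c$, where

$$
c=-G^\top\mathbf r/\rho=\mu(v+\kappa z),\qquad\zeta=\omega\mu\kappa-R\rho/\omega.
$$

Let $\tilde c=K^{-1}c=\mu(v+\omega\kappa z)$. Splitting the residual along $\mathbf r$ and $\mathbf r^\perp$ gives

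$$
\min Q=\min_w\big\{(\rho+c\cdot w)^2+|\tilde GKw|^2\big\}=\frac{\rho^2}{1+\tilde c^\top(\tilde G^\top\tilde G)^{-1}\tilde c}.
$$

Hence $X=\mu^2(1+\omega^2\kappa^2)/\Xi$, where $\Xi$ is the squared distance from $\tilde G\tilde c/|\tilde c|$ to $\tilde G(\tilde c^\perp)$. Given $(\rho,\zeta,\mu,v)$, the variable $\Xi$ has law $\chi^2_{N-m}$ and is independent of the restriction of $\tilde G$ to $\tilde c^\perp$.

Put $\lambda=\rho\mu$ and $T=\{z,v\}^\perp$. We have $T\subset\tilde c^\perp$, and $|Gw|=|\tilde Gw|$ for $w\in T$. Thus $H=(R/\lambda)\,\tilde G^\top\tilde G|_T$. The formula for the expected determinant of a Wishart matrix gives

$$
\mathbb E\big[\overline{\mathrm{tr}}_i(H)\mid\rho,\mu,\kappa,X\big]=(R/\lambda)^i\,(N-1)(N-2)\cdots(N-i). \tag{13}
$$

Now change variables from $(\rho,\mu,\zeta,\Xi)$ to $(\rho,\mu,\kappa,X)$. The Jacobian is $\omega\mu\,\Xi/X$. The total power of $\mu$ in the new density is $(m-2)+1+(N-m)=N-1$. So the conditional density of $(\rho,\mu)$ given $(\kappa,X)$ is proportional to

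$$
(\rho\mu)^{N-1}\exp\Big(-\frac{\rho^2}2-\frac{d^2\mu^2}2+R\kappa\rho\mu\Big),\qquad d=\sqrt{(1+\omega^2\kappa^2)(1+1/X)}.
$$

Substitute $\rho=\sqrt{d\lambda}\,e^{t/2}$ and $\mu=\sqrt{\lambda/d}\,e^{-t/2}$, which has constant Jacobian $1/2$. The conditional density of $(\lambda,t)$ is proportional to

$$
\lambda^{N-1}\exp\big(-\lambda(d\cosh t-R\kappa)\big).
$$

Let $\mathcal F$ be generated by $(\kappa,X,t)$. Given $\mathcal F$, the variable $\lambda$ has the Gamma law with shape $N$ and rate $\vartheta=d\cosh t-R\kappa>0$. Therefore

$$
\mathbb E[\lambda^{-i}\mid\mathcal F]=\frac{\vartheta^i}{(N-1)(N-2)\cdots(N-i)}.
$$

The product cancels the one in (13), so the identity holds with $\theta=R\vartheta$. Finally,

$$
|\nabla_SX(z)|=\frac{2R\lambda(1+X)}{\rho^2}=\frac{2R(1+X)e^{-t}}{d}
$$

is $\mathcal F$-measurable. ∎

The last proposition is the Gaussian min-max theorem, which we use only for Theorem 4.

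**Proposition 4 (Gordon, 1988; Thrampoulidis et al., 2015).** *Let a matrix $G'$ and vectors $\mathbf g,\mathbf h$ have independent standard Gaussian entries. For compact sets $S_1,S_2$ and a continuous function $\psi$, put*

$$
\begin{aligned}
\Phi&=\min_{b\in S_1}\max_{v\in S_2}\{v^\top G'b+\psi(b,v)\},\\
\Phi'&=\min_{b\in S_1}\max_{v\in S_2}\{|b|\,\mathbf g\cdot v+|v|\,\mathbf h\cdot b+\psi(b,v)\}.
\end{aligned}
$$

*Then $\mathbb P\{\Phi<t\}\le2\mathbb P\{\Phi'\le t\}$ for all $t$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P\{\Phi>t\}\le2\mathbb P\{\Phi'\ge t\}$.*

## Appendix B. Proofs of Theorems and Corollaries

We use the following **limit principle**. Suppose that nonnegative variables satisfy $\mathbb P\{Y_i>R\}\le C\,\mathbb P\{Y_i'>R\}$ for almost every $R>0$, and that $Y_i\to Y$ and $Y_i'\to Y'$ in distribution. Then the same inequality holds for $Y$ and $Y'$ at every $R\ge0$. Indeed, it holds at almost every common continuity point, and tail functions are right-continuous.

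We prove Theorem 3 first, because two of its steps are reused.

### B.1 Proof of Theorem 3

*Step 1: regular objectives.* Let $\phi$ be smooth and strictly convex. We claim that for every nonempty compact convex set $D$ and every $R\ge0$,

$$
\mathbb P\{|Y_\phi(OD)|>R\}\le C_m\,\mathbb P\{|Y_{\rm lin}(OD)|>R\}. \tag{14}
$$

If $D$ is regular, Sard's theorem shows that $D/R$ is transversal for almost every $R$. For those $R$, inequality (14) follows from Propositions 1 and 2, applied to $\phi(R\,\cdot)$ and $D/R$.

A general $D$ is the Hausdorff limit of the regular bodies $\{d_i(w)+|w|^2/i^2\le1/i\}$, where $d_i$ is a smooth convex function within $i^{-2}$ of the distance to $D$. Along this sequence, the minimizers of $\phi$ converge for every $O$, and those of the linear objective converge for almost every $O$. The limit principle gives (14).

*Step 2: the RS objective.* Let $\phi$ be given by (4), and put $\psi(w)=|x^*+\sigma\Sigma^{-1/2}w|^2$. Let $\phi_i$ be the sum of $\psi/i$ and a smooth convex function within $i^{-2}$ of $\phi$. On any compact convex set, the minimizer $w_i$ of $\phi_i$ and the tie-broken minimizer $\hat w$ of $\phi$ satisfy

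$$
\phi(w_i)+\psi(w_i)/i\le\phi(\hat w)+\psi(\hat w)/i+2/i^2.
$$

So $\phi(w_i)\to\phi(\hat w)$ and $\psi(w_i)\le\psi(\hat w)+2/i$, which forces $w_i\to\hat w$. By the limit principle, (14) holds for the RS objective.

Now replace $G$ by $GO^\top$, with $O$ independent of the data, and condition on $(G,\mathbf e)$. This fixes $D$ and $\tau_\epsilon$. The set $\{w:\Lambda(|w|)>t\}$ is empty, is all of $\mathbb R^m$, or has the form $\{|w|>R\}$. Applying (14) and integrating proves the upper bound.

*Step 3: sharpness.* Let $x_0\ne0$ be a point of differentiability of the norm, and take $x^*=sx_0$. As $s\to\infty$, the function $\phi(w)-s\|x_0\|$ converges locally uniformly to a nonzero linear function. The set $D$ does not depend on $s$. Hence $\hat w$ converges almost surely to the unique minimizer of this linear function on $D$.

By rotation invariance, the length of that minimizer has the same joint law with $\tau_\epsilon$ as $|w^{\rm lin}|$. Fatou's lemma gives the lower bound. ∎

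### B.2 Proof of Theorem 1

*Step 1: stochastic domination.* Fix a regular $\phi$ and $R>0$. Let $D_\eta$ be the feasible set with $(1+\epsilon)^2=1+\eta$. In the notation of Proposition 3, $D_\eta/R=\{X\le\eta\}$. For almost every sample, this body is regular for all $\eta>0$, and by Sard's theorem it is transversal for almost every $\eta$.

Let $\pi_\phi(\eta)$ be the probability, over both the sample and $O$, of the event $\mathcal E_{\phi(R\cdot)}(D_\eta/R)$. For a bounded Borel set $\mathcal T\subset(0,\infty)$, formula (9), the coarea formula on $S$ and Tonelli's theorem give

$$
\int_{\mathcal T}\pi_\phi(\eta)\,d\eta
=c_m\int_S\mathbb E\Big[\mathbf 1\{X(z)\in\mathcal T\}\,|\nabla_SX(z)|\sum_{j=0}^nI_j^{\phi(R\cdot)}(\kappa(z))\,\overline{\mathrm{tr}}_{n-j}(H(z))\Big]\,dz.
$$

By Proposition 3, we may replace $\overline{\mathrm{tr}}_{n-j}(H(z))$ by $\theta^{n-j}$ inside the expectation. Inequality (10) then gives $\int_{\mathcal T}\pi_\phi\le\int_{\mathcal T}\pi_{\rm lin}$. Hence $\pi_\phi\le\pi_{\rm lin}$ almost everywhere. By (8) and rotation invariance,

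$$
\mathbb P\{|Y_\phi(D_\eta)|>R\}\le\mathbb P\{|Y_{\rm lin}(D_\eta)|>R\} \tag{15}
$$

for almost every pair $(\eta,R)$.

Both minimizers are continuous in $\eta$, so the limit principle extends (15) to all $\eta,R\ge0$. Step 2 of B.1 extends it to the RS objective. Step 3 of B.1 shows that the bound is approached along the stated rays.

*Step 2: the law in the linear case.* Write $G=(\mathbf g_1,G')$ and $w=(s,b)$, where $s$ is the first coordinate. Let $\Pi$ be the projection onto the orthogonal complement of the column space of $G'$. This complement has dimension $\nu+1$. Decomposing $\Pi\mathbf e$ along $\Pi\mathbf g_1$ and its complement gives

$$
\min_b|\mathbf e-s\mathbf g_1-G'b|^2=|\Pi(\mathbf e-s\mathbf g_1)|^2=(\zeta-s\chi_{\nu+1})^2+\chi_\nu^2,
$$

where $\zeta,\chi_\nu,\chi_{\nu+1}$ are independent of each other and of $G'$. The largest feasible value of $s$ is therefore

$$
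s_\epsilon=\frac{\zeta+\sqrt\eta\,\chi_\nu}{\chi_{\nu+1}}.
$$

The corresponding $b$ is the least-squares coefficient of $(I-\Pi)(\mathbf e-s_\epsilon\mathbf g_1)$ on $G'$. Given $G'$, the vectors $(I-\Pi)\mathbf e$ and $(I-\Pi)\mathbf g_1$ are independent of $s_\epsilon$. So, given $(G',s_\epsilon)$,

$$
b\sim\mathcal N\big(0,(1+s_\epsilon^2)(G'^\top G')^{-1}\big).
$$

By the classical law of Hotelling's statistic, $|b|^2/(1+s_\epsilon^2)$ is distributed as $\chi^2_{m-1}/\chi^2_{\nu+2}$, independently of $s_\epsilon$. Thus $1+|w^{\rm lin}|^2$ has the law (5). ∎

### B.3 Proof of Theorem 2

Theorem 1 and Fatou's lemma give $\sup_{x^*}\mathbb E L(\hat x_N)^q=\sigma^q\,\mathbb EZ_\epsilon^q$. Also $L(\hat x^{\rm ERM})$ has the law of $\sigma Z_0$, whose $q$-th moment is finite for $q<\nu+1$.

For $q=2$, the identity $\mathbb E\chi_j^{-2}=1/(j-2)$ gives

$$
\mathbb EZ_\epsilon^2=\Big(1+\frac{1+\eta\nu}{\nu-1}\Big)\Big(1+\frac{m-1}{\nu}\Big)=(1+\eta)\,\frac{N-1}{\nu-1},
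$$

which is (7).

For general $q$, the second factor in (5) does not depend on $\epsilon$. It therefore suffices to compare the moments of $\sqrt{1+s_\epsilon^2}$.

The random norm $(a_1,a_2)\mapsto|\Pi(a_1\mathbf e-a_2\mathbf g_1)|$ on $\mathbb R^2$ has a rotation-invariant law. After rescaling, its unit circle in positively oriented principal axes is

$$
c(t)=(d\cos t,\ d^{-1}\sin t),
$$

with $d>1$ almost surely. Condition on $d$. Put $\varrho(t)=|c(t)|$ and $\bar\varrho(t)=\sqrt{d^2+d^{-2}-\varrho(t)^2}$.

In these axes, the original first basis vector is uniform on the Euclidean unit circle. Write it as $(d^{-1}\cos t,\ d\sin t)/\bar\varrho(t)$. Its angle has derivative $\bar\varrho(t)^{-2}$, so $t$ has density $\bar\varrho(t)^{-2}/(2\pi)$.

The line $\{a_1=1\}$ consists of the points $c(t+\alpha)\,\bar\varrho(t)/\cos\alpha$ with $|\alpha|<\pi/2$. The random norm of such a point is $\bar\varrho(t)/\cos\alpha$. Hence $(1,s_\epsilon)$ corresponds to $\alpha=\arccos(1/(1+\epsilon))$, and

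$$
\mathbb E\big[(1+s_\epsilon^2)^{q/2}\mid d\big]=\frac{(1+\epsilon)^q}{2\pi}\int_0^{2\pi}\varrho(t+\alpha)^q\,\bar\varrho(t)^{q-2}\,dt. \tag{16}
$$

Let $F=\varrho^q$. Since $\bar\varrho$ is a strictly decreasing function of $\varrho$, we can write $\bar\varrho^{\,q-2}=\Psi'(F)$, where $\Psi$ is convex if $q\le2$ and strictly concave if $q>2$. In the convex case,

$$
\Psi'(F(t))\,\big(F(t+\alpha)-F(t)\big)\le\Psi(F(t+\alpha))-\Psi(F(t)).
$$

The right side integrates to zero. So the integral in (16) is at most its value at $\alpha=0$, which proves (6).

In the strictly concave case the inequality is reversed. It is strict after integration, because $F(\cdot+\alpha)\not\equiv F$ for $0<\alpha<\pi/2$. ∎

### B.4 Proof of Theorem 4

By passing to subsequences, it suffices to treat sequences with $m/N\to\gamma\in[0,\gamma_0]$. Call an event *overwhelming* if its complement has probability at most $e^{-cN}$ for some $c>0$ and all large $N$. As in B.2, write $w=(s,b)$, and put

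$$
F_N(s,b)=N^{-1}\|\mathbf e-s\mathbf g_1-G'b\|_1.
$$

*Step 1: the limiting problem.* For standard normal $\zeta$, define

$$
\varphi(t)=\max_{|V|\le1}\big\{\mathbb E[V\zeta]-t\sqrt{\mathbb EV^2}\big\},
$$

where the maximum is over random variables $V$. Taking $V$ to be a small multiple of a truncation of $\zeta$ shows that $\varphi(t)>0$ for $0\le t<1$. For $\alpha\ge0$ and $\varrho=\sqrt{1+s^2+\alpha^2}$, let

$$
f(s,\alpha)=\varrho\,\varphi(\sqrt\gamma\,\alpha/\varrho)=\max_{|V|\le1}\big\{\varrho\,\mathbb E[V\zeta]-\sqrt\gamma\,\alpha\sqrt{\mathbb EV^2}\big\}.
$$

Since $f\ge\varrho\,\varphi(\sqrt\gamma)>0$, the function $f$ is coercive and every maximizing $V$ has $\mathbb E[V\zeta]>0$. So $f(0,\cdot)$ is touched from below at every point by a strictly convex function, and is itself strictly convex. Let $\alpha_0$ be its minimizer and $f_0$ its minimum.

By homogeneity,

$$
f(s,\alpha)=\sqrt{1+s^2}\;f\big(0,\alpha/\sqrt{1+s^2}\big).
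$$

It follows that $f$ is uniquely minimized at $(0,\alpha_0)$. It also follows that $s$ is uniquely maximized on $\{f\le(1+\epsilon)f_0\}$ at $(\sqrt\eta,(1+\epsilon)\alpha_0)$.

*Step 2: Gaussian comparison.* Fix $(s,\alpha)$. Apply Proposition 4 conditionally on $(\mathbf e,\mathbf g_1)$, with $S_2=[-1,1]^N$ and $\psi=v\cdot(\mathbf e-s\mathbf g_1)$. If $S_1$ is the sphere of radius $\alpha$, then

$$
\frac{\Phi'}N=\varrho\,\varphi_N\Big(\frac{\alpha|\mathbf h|}{\varrho\sqrt N}\Big),\qquad
\varphi_N(t)=\max_{v\in S_2}\Big\{\frac{v\cdot\mathbf g'}N-\frac{t|v|}{\sqrt N}\Big\},
$$

where $\mathbf g'=(\mathbf e-s\mathbf g_1+\alpha\mathbf g)/\varrho$ is standard Gaussian. If $S_1$ is the ball of radius $\alpha$, the same expression is an upper bound for $\Phi'/N$.

The value $\varphi_N(t)$ is obtained from $\varphi(t)$ by replacing the law of $\zeta$ with the empirical law of $\mathbf g'$. This functional is $1$-Lipschitz in the type-1 Wasserstein distance, so $\varphi_N(t)\to\varphi(t)$ in probability. Moreover, $\varphi_N$ is $1$-Lipschitz in $t$ and $N^{-1/2}$-Lipschitz in $\mathbf g'$. By Gaussian concentration, for each $\delta'>0$ the following two events are overwhelming:

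$$
\min_{|b|=\alpha}F_N(s,b)\ge f(s,\alpha)-\delta',\qquad
\min_{|b|\le\alpha}F_N(s,b)\le f(s,\alpha)+\delta'. \tag{17}
$$

The event $\|G\|_{\rm op}\le3\sqrt N$ is overwhelming, and on it $F_N$ is $3$-Lipschitz. A finite net in $(s,\alpha)$ then shows that, for any fixed $T$ and $\delta'$, overwhelmingly

$$
F_N(s,b)\ge f(s,|b|)-\delta'\qquad\text{for all }|w|\le T. \tag{18}
$$

*Step 3: locating the optimizers.* Choose $T$ so that $f>2+\epsilon$ when $s^2+\alpha^2\ge T^2$. Overwhelmingly, $F_N(0)\le1$. The convex set $\{F_N\le1+\epsilon\}$ then contains both $0$ and $D$. By (18) with $\delta'<1$, it misses the sphere $|w|=T$. So $D\subset\{|w|\le T\}$.

By (17) and (18), overwhelmingly $|\min F_N-f_0|\le\delta'$. Thus every empirical minimizer satisfies $f(s,|b|)\le f_0+2\delta'$, and every point of $D$ satisfies

$$
f(s,|b|)\le(1+\epsilon)(f_0+\delta')+\delta'.
$$

For fixed $0<s'<\sqrt\eta$ and small $\delta'$, the second event in (17), with $\alpha=\alpha_0\sqrt{1+s'^2}$, provides a point of $D$ with first coordinate $s'$.

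Put $\varrho_0=\sqrt{1+\alpha_0^2}$. Compactness and the two uniqueness statements in Step 1 now give the following. To any fixed accuracy, overwhelmingly,

- $\sqrt{1+|w|^2}$ is close to $\varrho_0$ for every empirical minimizer $w$, and
- $\sqrt{1+|w^{\rm lin}|^2}$ is close to $(1+\epsilon)\varrho_0$.

Apply Theorem 3 at the constant thresholds $(1+\epsilon\pm\delta/2)\varrho_0J^*$. The factor $C_m\le N$ is absorbed into the exponential. Combining the result with the estimate for ERM proves both claims. ∎

### B.5 Proof of Corollary 2

Apply (2) with $Q=P^*$ and $k=k_{\tau_\epsilon}=\|\hat x_N\|$. The event in the first claim is then exactly $\{L(\hat x_N)\le tJ^*\}$, so the claim follows from Theorem 1.

For the second claim, (2) gives $L_r(x)\le L(x)+r\|x\|$. Equality is attained by moving $u$ to $u-r\bar u\,(y-u\cdot x)/L(x)$, where $y$ is the label and $\bar u$ is as in Section 2.2. Subtract the resulting identities for $\hat x_N$ and $\hat x^{\rm ERM}$, take expectations, and apply (6) with $q=1$. ∎
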